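# What You Get Depends on When You Look: Robust UCB Loses $K\sqrt{\varepsilon}$ per Round Under $\varepsilon$-Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niss and Tewari introduced a stochastic bandit problem in which an adversary who knows all future rewards may contaminate an $\varepsilon$-fraction of each arm's observations. Their algorithm crUCB is stated to have regret $O(\sqrt{KT\log T})$ for bounded rewards once the gaps exceed a constant multiple of $\varepsilon$. We show that this guarantee fails in their protocol, and we determine what replaces it. Contamination lets the adversary choose the rounds in which an arm is played, which biases the uncontaminated rewards. For $K\ge C\log^4(1/\varepsilon)$ we construct instances on which crUCB settles on a worst arm and loses $\tilde\Omega(\min\{1,K\sqrt\varepsilon\})$ per round. In particular, $\tilde O(\varepsilon^{-1/2})$ arms suffice for a constant loss per round, however small $\varepsilon$ is. We prove an upper bound that matches up to logarithms when contamination takes values on a finite scale. Both bounds hold for the trimmed mean, the shorth mean and UCB1.

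## 1 INTRODUCTION

A standard way to make a bandit algorithm robust is to replace the sample mean in an upper confidence bound (UCB) by a robust estimator. For rewards in $[0,1]$, contaminating an $\varepsilon$-fraction of a sample moves a good estimator by $O(\varepsilon)$. One therefore expects a loss of $O(\varepsilon)$ per round for any number of arms, and sublinear regret when all gaps are much larger than $\varepsilon$. Niss and Tewari (2020) state guarantees of this kind against an adversary who sees the reward of every arm in every round before play begins.

This reasoning assumes that an arm's rewards are i.i.d. before contamination. Their adversary can destroy that property. One altered reward can change when the learner next switches arms, and so decide which of many future rewards it collects. We show that this indirect effect is much larger than the direct one, for two reasons.

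**Amplification.** A polylogarithmic number of altered rewards can lower the sum of $L$ collected rewards by about $\sqrt L$. With $L$ near $1/\varepsilon$, the resulting bias is about $\sqrt\varepsilon$.

**Accumulation.** Once an arm is rarely played, the adversary can arrange that it is played mostly in its bad rounds. This uses none of that arm's budget and very little of any other's. A displaced arm therefore never recovers, and losses of size $\sqrt\varepsilon$ add up across arms.

Together these give a loss of order $K\sqrt\varepsilon$ per round, up to logarithms. No better analysis of crUCB can remove either the square root or the factor $K$.

## 2 PROBLEM SETTING

We recall the protocol, algorithm and regret of Niss and Tewari (2020).

**Notation.** Arm $a\in[K]$ has a reward distribution on $[0,1]$ with mean $\mu_a$, and $\mu^*=\max_a\mu_a$. The smallest positive gap $\mu^*-\mu_a$ is $\Delta_{\min}$ and the largest is $\Delta_{\max}$. The number of pulls of $a$ in the first $t$ rounds is $N_a(t)$. We write $\ell=\log(1/\varepsilon)$.

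### 2.1 $\varepsilon$-CONTAMINATED STOCHASTIC BANDITS

Independent rewards $r_a(t)$ are drawn for all arms and rounds, and the adversary sees this table. In round $t$ the learner picks $A_t$ and observes only a *report* chosen by the adversary. The report is *honest* if it equals $r_{A_t}(t)$ and *contaminated* otherwise. The adversary is *admissible* if, for all $a$ and $t$, at most $\varepsilon N_a(t)$ reports on arm $a$ have been contaminated by time $t$.

We take the table to be infinite. At a finite horizon, the adversary can sample the remaining entries itself.

### 2.2 CONTAMINATION ROBUST UCB

After pulling each arm once, the learner plays the *leader*, which is the arm with the largest index

$$U_a(t)=f_a(t)+b_a(t),\qquad b_a(t)=\beta\sqrt{\log(t+1)/N_a(t)}.$$

Ties are broken by a fixed rule. We write $\Lambda(t)=\max_aU_a(t)$.

For an arm with sorted reports $x_{(1)}\le\dots\le x_{(n)}$, let $k=\lceil\alpha n\rceil$, where $\alpha\ge\varepsilon$. The estimate $f_a$ is one of the following.

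- The **trimmed mean** averages $x_{(k)},\dots,x_{(n-k)}$, and equals $x_{(1)}$ if $n=1$.
- The **shorth mean** averages a shortest window of $n-k+1$ consecutive sorted reports.
- The **sample mean** averages all reports.

The first two give crUCB, with $\beta=2\sigma_0/(1-2\alpha)$ for a fixed sub-Gaussian bound $\sigma_0\ge1/2$. The third, with $\beta=\sqrt2$, gives UCB1 (Auer et al., 2002). For reports in $[0,1]$, each estimate is within $2\alpha+1/n$ of the sample mean.

We allow any $\beta\in[1,\beta_0]$. Constants $c,C$ depend only on $\beta_0$ and may change from line to line. Constants $C_K$ may also depend on $K$.

### 2.3 NOTION OF REGRET

The uncontaminated regret is

$$\bar R_T=\mu^*T-\mathbb E\sum_{t=1}^T r_{A_t}(t).$$

It need not equal $\sum_a(\mu^*-\mu_a)\mathbb E N_a(T)$, because $A_t$ can depend on the rewards of round $t$. All our bounds are for $\bar R_T$ itself.

## 3 RELATED WORK

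Three lines of work bear on our results.

### 3.1 CONTAMINATION ROBUST BANDITS

The closest work is Niss and Tewari (2020). They also give a two-armed example with gap $\varepsilon$ whose arms can be made to look alike. We know of no earlier lower bound for crUCB with bounded rewards and $\alpha=\varepsilon$ that exceeds order $\varepsilon$ per round at long horizons.

Kapoor et al. (2019), Basu et al. (2022) and Agrawal et al. (2024) analyze robust index policies against adversaries who do not see future rewards. Our construction does not contradict their results. Altschuler et al. (2019) allow a prescient adversary in best arm identification. Using uniform sampling and elimination, they obtain the same sample complexity as against an oblivious adversary. Lykouris et al. (2018) bound the total corruption rather than its rate.

### 3.2 ATTACKS ON BANDIT ALGORITHMS

Jun et al. (2018) and Zuo (2024) make UCB play a target arm at cost $O(\log T)$ and roughly $\sqrt{\log T}$, respectively. They directly lower the estimates of the other arms, by amounts comparable to the gaps. Under a per-arm budget, direct changes move an estimate by only $O(\alpha)$, so these attacks do not yield our bound (see Appendix B).

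### 3.3 SELECTION BIAS

Without an adversary, indexing rewards by round is equivalent to indexing them by pull count (Lattimore and Szepesvári, 2020, Section 4.6). Our results separate the two models. Shin et al. (2019) study the bias caused by adaptive sampling alone. Our upper bound uses the description length principle of Dwork et al. (2015) and the method of mixtures of Robbins and Siegmund (1970).

## 4 MAIN RESULTS

Every statement below holds for each of the three estimators. Complete proofs are in Appendix A.

### 4.1 LOWER BOUND

**Theorem 1 (Descent to a worst arm).** *Let $\varepsilon$ be sufficiently small, $\varepsilon\le\alpha\le\varepsilon^{2/3}$ and $K\ge C\ell^4$. There is a $K$-armed instance with*

$$\Delta_{\min}\ge\frac{\sqrt\varepsilon}{2\ell^5},\qquad \Delta_{\max}\ge\min\Big\{\frac14,\ \frac{cK\sqrt\varepsilon}{\ell^9}\Big\},$$

*that has the following property. For every $\eta>0$ there is an admissible adversary, whose contaminated reports are all $0$ or $1$, such that*

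$$\liminf_{T\to\infty}\bar R_T/T\ge(1-\eta)\Delta_{\max}.$$

*With probability at least $1-\eta$, the learner plays a worst arm in all but $O(\log T)$ of the first $T$ rounds.*

For the trimmed mean and UCB1 the arms are Bernoulli. For bounded rewards, Niss and Tewari assume $\alpha\le\Delta_{\min}/(4(\Delta_{\min}+9))$ or a weaker condition. Our instance satisfies this by a factor that grows as $\varepsilon\to0$.

*Proof sketch.* Arrange the arms in groups of $M\asymp\ell^4$ identical arms, with the means of consecutive groups about $\sqrt\varepsilon/\ell^5$ apart.

While one group is being played, split time into blocks of $L\asymp\ell/\varepsilon$ rounds. Whenever an arm is about to keep the lead until the end of the block, report zeros until it loses the lead. No arm then ends the block far above the others, and all their indices fall together by about $\sqrt L/M$ rewards' worth.

The main work is to show that this costs only $O(\ell)$ contaminated reports per arm. An interrupted arm has a lucky future, so it may need to be interrupted again. However, it can regain the lead only a few times before all $M$ arms have fallen further, and that takes a long time.

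When the indices reach the next group's mean, the adversary hands play to that group. From then on it times the pulls of the old group so that they stay unattractive.

### 4.2 UPPER BOUND

The next result assumes that contaminated reports lie on a finite scale, as they do in Theorem 1. This holds for the ratings that motivate Niss and Tewari, and whenever the learner clips and rounds its observations.

**Theorem 2 (Uncontaminated regret).** *Let $K\ge2$ and $\varepsilon\le\alpha\le1/4$. Suppose all contaminated reports lie in a fixed set of $W$ points of $[0,1]$. For every instance and every admissible adversary,*

$$\bar R_T\le CK\Big(\alpha+\sqrt{\varepsilon\log(WK/\varepsilon)}\Big)T+C\sqrt{KT\log T}+\frac1\varepsilon .$$

**Corollary 1 (Tight rate).** *Let $\alpha=\varepsilon$ be small and $K\ge C\ell^4$. Over all instances and all admissible adversaries with contaminated reports in $\{0,1\}$,*

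$$c\min\Big\{1,\frac{K\sqrt\varepsilon}{\ell^{9}}\Big\}\le\sup\,\limsup_{T\to\infty}\frac{\bar R_T}{T}\le C\min\big\{1,K\sqrt{\varepsilon\ell}\big\}.$$

### 4.3 TWO ARMS

Theorem 1 uses several optimal arms and lets $T\to\infty$. One of its lemmas also gives a finite-horizon counterexample with a unique optimal arm.

**Proposition 1.** *For all sufficiently small $\alpha\ge\varepsilon$, there are a two-armed instance with gap at least $0.29$ and an admissible adversary such that, for all $T\ge\varepsilon^{-2}$,*

$$\bar R_T\ge \exp(-C\varepsilon^{-3/2})\,T-\sqrt T .$$

*The optimal arm is never contaminated.*

**Remark.** The sub-Gaussian regret theorems of Niss and Tewari require $\alpha$ to be at most of order $\Delta_{\min}/\sqrt{\log T}$. For $\alpha=\varepsilon$ and $T=\lceil\exp(\varepsilon^{-7/4})\rceil$ this condition holds, yet Proposition 1 gives regret $T^{1-o(1)}$. Thus both theorems and both bounded-reward corollaries fail in the stated protocol. We do not dispute their concentration inequalities. The step that fails is applying them to rewards selected under the adversary's influence.

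## 5 DISCUSSION

A robust estimator does not make UCB robust to an adversary with foresight. Without foresight, the algorithms studied here lose $O(\alpha)$ per round for every $K$. With foresight, a fixed exploration schedule still loses only $O(\varepsilon)$ per round. Appendix B proves both facts. The rate $K\sqrt\varepsilon$ therefore comes from combining foresight with a schedule that reacts to every observation.

**Limitations.** The lower bound concerns these algorithms, not all learners. It needs rewards indexed by round, as in the protocol and regret definition of Niss and Tewari, and it does not apply to rewards indexed by pull count. It uses very long horizons and says nothing about their simulations.

**Open cases.** We do not determine the rate for $K<C\ell^4$, and we have not optimized the logarithms. Theorem 1 also applies when arbitrary real reports are allowed, but we do not know whether Theorem 2 does.

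## Appendix A: Proofs

Except in Section A.5, $\alpha$ is below a sufficiently small constant.

### A.1 The effect of one report

Set $\gamma=\varepsilon^2$ for the shorth mean and $\gamma=0$ otherwise. Let $D(p)$ equal $1$ with probability $p$ and be uniform on $[0,\gamma]$ otherwise. Call values in $[0,\gamma]$ *low*.

All arms will have laws $D(p)$ with $p\in[0.5,0.8]$. Ones and low values then each have probability at least $1/5$, and the variance is at least $0.15$. Let $\pi_a$ be the fraction of ones among the reports on arm $a$.

Consider a sample of $n\ge100$ ones and low values with $\pi\in[0.1,0.9]$. The trimmed mean discards $k-1$ low values and $k$ ones.

For the shorth mean, assume that there are fewer than $\alpha n$ zeros. The other low values are almost surely distinct, so $x_{(k-1)}<x_{(k)}$ if $k>1$. Every window ends in a one. The shortest window is therefore unique and discards the $k-1$ smallest values.

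In all cases,

$$f=\varphi(\pi)+O(\gamma+1/n),\tag{1}$$

where $\varphi(\pi)$ is $\frac{\pi-\alpha}{1-2\alpha}$, $\frac{\pi}{1-\alpha}$ or $\pi$. The map $\varphi$ is affine with slope $\theta\in[1,2]$, and $|\varphi(\pi)-\pi|\le2\alpha$.

Call a pull *trimming* if it increases $k$, and let $\chi$ be its indicator. For the sample mean set $\chi=0$. At most $1+\alpha j$ of any $j$ consecutive pulls of an arm are trimming, and no two in a row are.

Let $\iota=1$ for the trimmed mean and $\iota=0$ otherwise. A new report $x$ changes the retained count $d$ by $1-(1+\iota)\chi$. It changes the retained sum by $x-\iota\chi+\zeta$, where $|\zeta|\le\gamma$. Hence

$$d_{n+1}(f_{n+1}-f_n)=x-f_n+\chi\big((1+\iota)f_n-\iota\big)+\zeta,\tag{2}$$

and, after $j$ new reports,

$$d_{n+j}(f_{n+j}-f_n)=\sum_{i=1}^j(x_{n+i}-f_n)+O(1+\alpha j).\tag{3}$$

Fix a large constant $N_{\min}=C_K$. Call the state *tame* if $\Lambda\in[0.49,0.81]$ and every arm has $N_a\ge N_{\min}$, $\pi_a\ge0.33$ and at most $\varepsilon N_a/2$ contaminated reports. Then $f_a\ge0.32$, $b_a\le0.49$ and $\pi_a\le0.82$.

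**Lemma 1.** *Suppose arm $a$ is pulled in a tame state.*

1. *$U_a$ changes by at most $4/N_a$. Every other index increases, by at most $\beta/(t\sqrt{N_{\min}})$.*
2. *If the report is $1$, then $a$ remains the leader.*
3. *A low report lowers $U_a$ by at least $0.3/N_a$ on a non-trimming pull. On a trimming pull it raises $U_a$ by at most $3\gamma/N_a$.*

*Proof.* The pull lowers $b_a$ by an amount between $0$ and $b_a/(2N_a)$. Parts 1 and 3 follow from (2) and the definition of the bonus.

By (2), a report of $1$ raises $f_a$ by at least $(\min\{f_a,1-f_a\}-\gamma)/(N_a+1)$. We have $f_a-b_a/2\ge0.075$ and $1-f_a-b_a/2\ge0.19$. So $U_a$ rises by at least $0.05/t$, which is more than any other index. ∎

These inequalities have slack. For large $N_{\min}$ they remain valid during the excursions and vetoes defined next, which last $O(K)$ rounds.

### A.2 Timing the pulls of rarely played arms

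The adversary labels each arm *active* or *dormant*. It never contaminates a dormant arm. Instead it makes the true rewards of dormant arms follow a *script*: the $i$th pull gives $1$ if $3$ divides $i$, and a low value otherwise. An arm that becomes dormant with $\pi_a\ge1/3$ then keeps $\pi_a\ge1/3-1/N_a$.

An *attempt* occurs when an active arm is being played and the planned report would make a dormant arm the leader. The *excursion* consists of the pulls that would follow, until an active arm leads again.

At an attempt, the adversary reads the entries that the excursion would use, stopping at the first departure from the script. If there is no departure, it lets the excursion happen. Otherwise it *vetoes*: it reports $1$ in the current round and in the next $R$ rounds, with $R$ as in Lemma 2. By Lemma 1, the active arm keeps the lead during a veto. In either case, every entry read lies in the past when the excursion or veto ends.

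**Lemma 2.** *Suppose that at every attempt the state is tame, and the arm being played has at least as many pulls as each dormant arm. Then:*

1. *An excursion that follows the script lasts at most $R=CK$ rounds.*
2. *An arm that becomes dormant with $N^0$ pulls receives at most $C(N^0+\log t)$ scripted pulls by time $t$.*
3. *Suppose also that no future entry has been read when an attempt occurs. For $z\ge1$, with probability at least $1-C_Ke^{-z/C_K}$, the number of attempts is always at most $z+C_K(Q+1)$. Here $Q$ is the number of scripted pulls so far.*

*Proof.* (1) Let $a'$ be the active arm. When the excursion starts, each dormant arm has $U_a\le U_{a'}+5/N_a$. If $a$ is pulled, then $f_a+b_a\ge0.48$, so $f_a+b_a/2\ge0.4$.

Any $m_0$ scripted pulls contain at most $m_0/3+1$ ones. They lower the bonus by $m_0b_a/(2N_a)$, up to an error that is at most $1/N_a$ when $N_{\min}$ is large. By (3), they change $U_a$ by at most $(C-0.05m_0)/N_a$. For a large constant $m_0$, this puts $U_a$ below $U_{a'}$, which does not decrease during the excursion. So no arm is pulled more than $m_0$ times, and we take $R=m_0K$.

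(2) A dormant arm is pulled only if $\pi_a+b_a\ge0.47$. After $j$ scripted pulls this requires

$$N^0+j/3+1+\beta\sqrt{(N^0+j)\log(t+1)}\ge0.47(N^0+j),$$

which gives $j\le C(N^0+\log t)$.

(3) Given the past, each attempt is allowed with probability at least $5^{-R}$, and it then increases $Q$. Apply the Chernoff bound to the first $j$ attempts and sum over $j\ge z$. ∎

### A.3 Lowering a group of identical arms

For a large constant $C_1$, set

$$M=\lceil C_1\ell^4\rceil,\qquad L=\lceil C_1\ell/\varepsilon\rceil,\qquad\delta=\sqrt\varepsilon/\ell^5 .$$

Until the last paragraph of Section A.4, constants $C$ do not depend on $C_1$. We choose $C_1$ first and then take $\varepsilon$ small. In particular $\log(L+1)\le2\ell$, and $\alpha/\delta$, $\delta\sqrt L$ and $M/\sqrt L$ are as small as needed.

In this section $N\to\infty$ with $\varepsilon$ and $K$ fixed, and $\log t=O(\log N)$. We also assume $\min_aN_a\to\infty$. Write $u_a=NU_a$ for the scaled indices. The *spread* is the largest active $u_a$ minus the smallest.

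**Lemma 3 (One block).** *Suppose that:*

- *the state is tame and no future entry has been read;*
- *there are $M$ active arms, all with law $D(p)$ and with between $N$ and $2N$ pulls;*
- *the spread is at most $10$, and $|\Lambda-\varphi(p)|\le3\delta$;*
- *every dormant $u_a$ is at least $5L$ below every active one.*

*Reading only entries of the next $L$ rounds, the adversary can ensure the following in those rounds.*

1. *No attempt occurs, the final spread is at most $11$, and $N\Lambda$ rises by at most $1$ overall.*
2. *With probability at least $1/3$, $N\Lambda$ falls by at least $\sqrt L/(50M)$.*
3. *With probability at least $1-L^{-2}$, each arm has at most $C\ell$ contaminated reports.*

*Proof.* A *run* is a maximal sequence of consecutive pulls of one arm. The first round of the block counts as the start of a run.

At each run start, the adversary checks whether honest reports would leave this arm in the lead after every remaining round of the block. If so, it *kills* the run by reporting $0$ until the run or the block ends. Otherwise it is honest for the whole run. This decision uses only the current state and that arm's row of the table.

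Each pull moves $u_a$ by at most $4$, so no attempt occurs. The bonuses change the scaled indices by $o(1)$ over the block.

Let $\mu$ be the mean of $D(p)$. Every active arm has $f_a=\mu+O(\delta)$. So if arm $a$ receives reports $x_1,\dots,x_j$ during an interval, (3) shows that the change $\Delta u_a$ satisfies

$$w_a\,\Delta u_a=\sum_{i=1}^j(x_i-\mu)+O(1+\delta j).\tag{4}$$

Here $w_a\in[1/2,3]$ is the arm's retained count at the start of the block, divided by $N$.

**Step 1: proof of part 1.** Let $y_s$ be the leading scaled index at a run start $s$. A run ends with its arm at most $4+o(1)$ below the new leader, while the other arms have been idle. By induction, $y_s$ is nonincreasing up to $o(1)$, and the spread at run starts is at most $10+o(1)$.

By Lemma 1, a killed run lasts at most $C$ rounds and never raises its index by more than $3\gamma$. The block ends either just before a run start or during a killed run. This proves part 1.

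We record one more fact:

(F) If a run of $a$ begins with a non-trimming low report, the next run of $a$ starts at least $0.09$ lower.

Indeed, $u_a$ falls by at least $0.1$ on that pull. If the run continues, all other indices are below the new value, and the run ends only when $u_a$ falls to one of them.

**Step 2: proof of part 2.** Consider the fully honest block. Let $s$ be the start of the run containing the first round after the block, and let $y$ be the initial value of $N\Lambda$. The real and honest games agree before $s$, so the real game ends with $N\Lambda\le y_s+1$.

The honest game ends with every active $u_a\ge y_s-11$. Summing (4) over the arms of that game gives

$$\sum_{t\in\text{block}}(r_{A_t}(t)-\mu)\ge-3M(y-y_s+11)-C(M+\delta L).$$

The summands are i.i.d. with variance at least $0.15$. By the Berry–Esseen theorem, the sum is below $-0.1\sqrt L$ with probability at least $1/3$. In that case $y-y_s\ge\sqrt L/(40M)$, which proves part 2.

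**Step 3: the indices fall slowly.** Set

$$m=\lceil10\ell\rceil,\qquad\kappa=\sqrt{m\ell/M}\le\frac{4}{\sqrt{C_1}\,\ell}.$$

For a fixed set $V$ of at most $Mm$ rounds, consider the game that kills exactly the runs starting in $V$. It uses no foresight, so its collected true rewards are i.i.d. There are at most $(L+1)^{Mm}$ such sets.

By Hoeffding's inequality and a union bound, the following event $\mathcal H$ has probability at least $1-L^{-3}$. In each of these games, on every interval of $h$ rounds, the sum of $r_{A_t}(t)-\mu$ has absolute value at most $C\sqrt{hMm\ell}$.

Such an interval contains at most $\min\{h,CMm\}\le C\sqrt{hMm}$ contaminated reports. Between run starts $s<s'$, every active $u_a$ falls by at least $y_s-y_{s'}-11$. Summing (4) over the $M$ arms gives, on $\mathcal H$,

$$y_s-y_{s'}\le C\big(1+\kappa\sqrt{s'-s}\big).\tag{5}$$

Call a run start *good* if (5) holds for all pairs of run starts up to and including it. This is determined by the past. On $\mathcal H$, every run start of the real game that is preceded by at most $Mm$ kills is good.

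**Step 4: a kill requires a lucky row.** If a run of $a$ starting at $s$ is killed, its honest continuation would have kept $u_a\ge y_s-11$. By (4), the event

$$E(s,h)=\Big\{\sum_{i=s}^{s+j-1}(r_a(i)-\mu+C\delta)\ge-C\ \text{ for all }1\le j\le h\Big\}$$

then holds whenever $s+h-1$ lies in the block. We claim that

$$\mathbb P(E(s,h))\le C/\sqrt h\qquad(h\le L).\tag{6}$$

Let $Z$ be the walk in this event, started at $Z_0=C+2$. Its drift is $\nu=C\delta$. We may assume $Z_0\le\sqrt h$. Let $\rho$ be the first time $Z$ leaves $[2,\sqrt h]$, capped at $h$.

Up to time $\rho$ we have $0\le Z_j\le\sqrt h+2$, and $Z_j^2-0.15j$ is a submartingale. Thus

$$0.15\,\mathbb E\rho\le\mathbb EZ_\rho^2\le(\sqrt h+2)(Z_0+\nu\,\mathbb E\rho).$$

Since $\nu(\sqrt h+2)\le0.05$, we get $\mathbb E\rho\le C\sqrt h$ and $\mathbb EZ_\rho\le C$. On $E(s,h)$, either $\rho=h$ or $Z_\rho>\sqrt h$. Markov's inequality gives (6).

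**Step 5: good starts of one arm are sparse.** Fix $a$ and condition on all other rows. For fixed rounds $s_1<\dots<s_i$, let $\mathcal G(s_1,\dots,s_i)$ be the game in which a run of $a$ is killed exactly when it starts at one of these rounds. The other arms follow the original rule. This game never looks ahead in row $a$.

In any such game, and for any round $s$,

$$\mathbb E\big[\#\{\text{good starts of }a\text{ in }[s,s+h)\}\mid\text{past before }s\big]\le C(1+\kappa\sqrt h).\tag{7}$$

To see this, note that at most $1+\alpha h\le1+\kappa\sqrt h$ of these starts are trimming pulls. Each of the others has a low first report with conditional probability at least $1/5$. By (F) and (5), that can happen at most $C(1+\kappa\sqrt h)$ times.

**Step 6: proof of part 3.** Suppose $\mathcal H$ holds and some arm is killed $m$ times. Let $a$ be the first arm to reach $m$ kills, at rounds $s_1<\dots<s_m$. These are good starts in $\mathcal G(s_1,\dots,s_m)$, and $E(s_i,s_{i+1}-s_i)$ holds for every $i<m$.

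Call a gap $s_{i+1}-s_i$ *long* if it is at least $h_*=\lceil\kappa^{-2}\rceil$, and *short* otherwise. A stretch of $i$ consecutive short gaps contains at most one trimming pull of $a$, because $\alpha mh_*<1$. So (F) and (5) give

$$0.09(i-1)\le C(1+2\sqrt i),$$

and $i\le C$. Consequently at least $cm$ of the gaps are long.

We now take a union bound over $(s_1,\dots,s_m)$. Given the past before $s_i$, sum over $s_{i+1}$ the probability that $s_{i+1}$ is a good start of $a$ and $E(s_i,s_{i+1}-s_i)$ holds.

Over short gaps, this sum is at most $C$, by (7).

For gaps in $[h,2h)$, first apply (6) to $E(s_i,h)$, and then apply (7) from round $s_i+h$. Over all long gaps, the sum is therefore at most

$$\sum_{h=2^jh_*\le L}\frac{C}{\sqrt h}(1+\kappa\sqrt h)\le C\kappa\ell\le\frac{C}{\sqrt{C_1}}.$$

The games $\mathcal G(s_1,\dots,s_i)$ and $\mathcal G(s_1,\dots,s_m)$ agree before $s_{i+1}$. We may therefore apply these bounds successively to $s_m,\dots,s_2$. There are $M$ choices of $a$, at most $L$ choices of $s_1$, and at most $2^m$ patterns of short and long gaps. For large $C_1$, the total probability is at most

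$$ML\,C^m\big(C/\sqrt{C_1}\big)^{cm}\le MLe^{-m}\le L^{-3}.$$

Each kill costs at most $C$ reports. Adding the failure probability of $\mathcal H$ proves part 3. ∎

### A.4 Theorem 1

**The instance.** Assume $K>M$, and set

$$J=\min\{\lfloor(K-1)/M\rfloor,\lfloor0.3/\delta\rfloor\},\qquad p_j=0.8-j\delta .$$

Groups $G_0,\dots,G_{J-1}$ have $M$ arms each, and $G_J$ contains the remaining arms. Arms in $G_j$ have law $D(p_j)$. Fix one arm $a^\circ\in G_J$.

**Conventions.** The attack has a parameter $\tau$, and $o(\cdot)$ refers to $\tau\to\infty$ with $\varepsilon$ and $K$ fixed. Let $q_j=\tau\lceil\log\tau\rceil^{j+1}$. Write $x\approx y$ if $|x-y|\le C\gamma+o(1)$.

The attack begins with a clean phase. It continues with transfer $0$, descent $0$, transfer $1$, and so on up to transfer $J$, and ends with a final phase.

We stop the construction if a hypothesis of Lemma 2 or 3 fails, or if some arm has more than $\varepsilon N_a/2$ contaminated reports. The estimates below hold up to that time, and they show that with probability $1-o(1)$ it never comes.

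Excursions and vetoes take priority over the instructions below. Nothing new begins while one is in progress. Hence no future entry has been read at the start of an attempt, a block or a hold (defined below).

We use three facts, valid before the final phase.

- After the clean phase, $\log t=(1+o(1))\log\tau$. So an idle index drifts by only $o(1)$.
- An index falls only when its arm leads, and by $o(1)$ per pull. So a common lower bound on the initial indices and on $\Lambda$ throughout a phase holds for every index, up to $o(1)$.
- Let $q$ be the smallest $q_j$ among the active groups. By Lemma 2 with $z=\tau$, the pull counts of dormant arms, the number of attempts and the number of veto rounds are all $o(q)$.

**Clean phase.** Report honestly until the first time after $\tau$ at which the leader has at least $\tau/(2K)$ pulls. This happens by time $2\tau$.

Under honest play every arm is pulled infinitely often, since otherwise its index would diverge. Hence all counts tend to infinity, and $f_a\approx\varphi(p_j)$ for $a\in G_j$.

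The present leader has bonus $o(1)$. It therefore lies in $G_0$, and $\Lambda\approx\varphi(p_0)$. At its last pull, every arm had an index at least as large as the estimate of an optimal arm. Thus every index is $\approx\varphi(p_0)$. Declare all arms outside $G_0$ dormant.

**Transfer $j$.** This phase starts with every index $\approx\varphi(p_j)$. Activate $G_j$, or only $a^\circ$ if $j=J$. If $j\ge1$, the group $G_{j-1}$ stays active.

When a newly activated arm first leads, *hold* it until it has $q_j$ pulls. During a hold, report honestly unless this would lose the lead, in which case report $1$. Outside holds, the planned report on an active arm is $0$. After the last hold, make $G_{j-1}$ dormant.

Consider a hold that starts at time $t^0$, with $N^0$ pulls and $S^0$ ones. By (1), for some $\xi=C\gamma+o(1)$,

$$S^0+(\beta/\theta)\sqrt{N^0\log(t^0+1)}\ge(p_j-\xi)N^0 .$$

Suppose an honest report would lose the lead, leaving $n$ pulls and $S$ ones. The other arms have been idle, so

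$$S+(\beta/\theta)\sqrt{n\log(t+1)}\le(p_j+\xi)n .$$

Let $v$ be the number of earlier contaminated reports in the hold. Each replaced a low value by $1$. Since $N^0\to\infty$, the strong law gives $S=S^0+v+p_j(n-N^0)+o(n)$, uniformly in $n$. Subtracting the two inequalities yields

$$v\le(2\xi+o(1))n.\tag{8}$$

Thus $\pi_a\in[0.33,0.83]$ throughout the hold, which justifies the use of (1). The held index may temporarily exceed $0.81$. However, it is $\approx\varphi(p_j)$ whenever the lead is at risk, so Lemma 1 applies when it is needed.

At the end of the hold, the bonus is $o(1)$ and the index is $\approx\varphi(p_j)$. Errors do not accumulate between holds, because each hold starts with a leader that has been idle since the phase began. These idle arms also bound $\Lambda$ from below. So outside holds all indices stay $\approx\varphi(p_j)$.

An arm receiving zeros has at least $q$ pulls, so its bonus is $o(1)$. By (1), it has $\pi_a\approx p_j$ throughout. It receives only $o(q)$ ones from vetoes, and therefore at most $(C\gamma+o(1))N_a$ zeros. In particular, the phase terminates. Each newly activated arm ends it with between $q_j$ and $1.1q_j$ pulls.

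**Descent $j$, for $j<J$.** Only $G_j$ is active. With $N=q_j$, repeat these two steps.

1. Report $0$ until the spread is at most $10$. Then end the phase if $\Lambda\le\varphi(p_{j+1})$.
2. If every dormant $u_a$ is at least $5L$ below every active one, play a block as in Lemma 3. Otherwise report $0$ until an attempt occurs.

We first count the zeros reported outside blocks. Step 1 never lowers the smallest active index. By Lemma 1, its first execution costs $(C\gamma+o(1))N$ zeros per arm, and an execution after a block costs $C$ per arm, apart from the effects of vetoes.

The second option in step 2 reaches an attempt within $CML$ rounds. So each attempt accounts for a number of additional rounds that is bounded in terms of $\varepsilon$ and $K$. These rounds, and those caused by idle drift, total $o(N)$.

Let $B=\lfloor N/(2L)\rfloor$. Apart from a total of $o(N)$, the quantity $N\Lambda$ rises by at most $2$ per block. So $|\Lambda-\varphi(p_j)|\le3\delta$ holds at the start of each of the first $B$ blocks.

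Suppose $B$ blocks are played. By Lemma 3 and Azuma's inequality, except with probability $o(1)$, at least $B/4$ of them give the decrease in part 2 of the lemma. Then $N\Lambda$ falls by at least

$$\frac{B\sqrt L}{200M}-2B-o(N)\ge\frac{N}{500M\sqrt L}>4\delta N .$$

The last inequality holds for small $\varepsilon$, because $M\sqrt L$ has order $\ell^{4.5}/\sqrt\varepsilon$. Since $\varphi(p_j)-\varphi(p_{j+1})\le2\delta$, the phase ends within $B$ blocks. All active counts therefore stay below $2N$.

Except with probability $o(1)$, at most $2B/L^2$ blocks violate part 3 of Lemma 3. So the number of contaminated reports on each arm in this phase is at most

$$C\ell B+2B/L+(C\gamma+o(1))N\le\varepsilon N/4,\tag{9}$$

provided $C_1$ is large.

Between consecutive termination tests, the smallest active index falls by $o(1)$. Hence $\Lambda\ge\varphi(p_{j+1})-o(1)$ throughout the phase. At its end every index equals $\varphi(p_{j+1})+o(1)$, as the next transfer requires.

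**Final phase.** Only $a^\circ$ is active, and its planned reports are honest. By Lemma 2, at every time $t\ge q_J$, the pulls of other arms and the veto rounds number at most $C_K(q_{J-1}+\log t)$. This is $o(t)$, uniformly in $t$.

The adversary does not look ahead in row $a^\circ$, so the strong law keeps $\pi_{a^\circ}\approx p_J$. The state stays tame forever.

**Admissibility and regret.** An arm of $G_j$ is contaminated only in transfer $j$, descent $j$ and transfer $j+1$, or in the final phase if it is $a^\circ$. By (8), (9) and the other counts above, it always has at most

$$(\varepsilon/4+C\gamma+o(1))N_a<\varepsilon N_a/2$$

contaminated reports. Choose $\tau$ so that the whole construction succeeds with probability at least $1-\eta$.

After the clean phase, the learner is deterministic along the construction. The adversary can therefore check in advance whether the attack will succeed, and remain honest forever if it will not. This adversary is admissible on every table.

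On success, all but $O(\log T)$ pulls go to $a^\circ$. By the strong law for that row, the average true reward tends to $\mu^*-\Delta_{\max}$. Otherwise play is honest, and the limit superior of the average reward is at most $\mu^*$. Fatou's lemma gives the regret bound.

Finally, $\Delta_{\min}=\delta(1-\gamma/2)$ and $\Delta_{\max}=J\Delta_{\min}$. Since $\lfloor(K-1)/M\rfloor\ge K/(2M)$, the stated bounds on the gaps follow. ∎

### A.5 Theorem 2

Let $\Gamma=\alpha+\sqrt{\varepsilon\log(WK/\varepsilon)}$ and $t_0=\lfloor1/(3\varepsilon)\rfloor$. We may assume that $T>t_0$ and that $K\Gamma$ is below a small constant, since otherwise the bound is trivial. Then $K\le t_0$ and $\log t_0\ge100$. Condition on any random tie-breaking by the learner.

Define $Z_a(t)=\sum_{s\le t:A_s=a}(r_a(s)-\mu_a)$. Admissibility gives

$$|f_a-\mu_a-Z_a/N_a|\le3\alpha+1/N_a.\tag{10}$$

**Step 1: the total selection bias.** Fix a *pattern*, meaning a set of contaminated rounds together with their reports. The game with a fixed pattern uses no foresight. In that game, $\exp(\lambda Z_a-\lambda^2N_a/8)$ is a supermartingale for each $\lambda$.

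Averaging over a centered Gaussian $\lambda$ of variance $4$ gives the supermartingale

$$X_a=(1+N_a)^{-1/2}\exp\big(2Z_a^2/(1+N_a)\big).$$

Only one $X_a$ changes in each round. So $\prod_a(1-1/K+X_a/K)$ is also a supermartingale, and it starts at $1$. For $t\ge K$ it is at least $\frac14\exp(\sum_aH_a)$, where

$$H_a=\big(Z_a^2/N_a-\log(K(1+t))\big)_+ .$$

An admissible adversary produces one of at most $(eW/\varepsilon)^{\varepsilon t}$ patterns by time $t$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$, for all $t\ge t_0$,

$$\sum_aH_a(t)\le\varepsilon t\log(eW/\varepsilon)+\log(8t^2/\varepsilon)\le C\Gamma^2t.\tag{11}$$

**Step 2: a level that $\Lambda$ does not cross.** Let $g=C_2\Gamma$ for a large constant $C_2\ge6$. Consider the points of $[\mu^*-(4K+1)g,\ \mu^*-g]$ at distance at least $g$ from every mean. They have measure at least $2Kg$, and the integral of $\sum_a(\mu_a-y)^{-2}$ over them is at most $2K/g$.

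Hence there is such a point $y$ for which $g_a=|\mu_a-y|$ satisfies

$$g_a\ge g,\qquad\sum_ag_a^{-2}\le g^{-2}.\tag{12}$$

No contamination is possible in the first $2t_0$ rounds. Fix an optimal arm. By Hoeffding's inequality, except with probability $2t_0^{-0.62}\le C\sqrt\varepsilon$, its sample mean stays above $\mu^*-0.9\sqrt{\log t_0/N_a}$ in those rounds. Then $\Lambda(t)\ge\mu^*-2\alpha\ge y$ for $t_0\le t\le2t_0$.

Assume this event and (11), and suppose that $t>2t_0$ is the first later time with $\Lambda(t)<y$.

- If $\mu_a>y$, then $U_a(t)<y$ and (10) give $|Z_a(t)|\ge g_aN_a(t)/2$.
- If $\mu_a<y$ and $a$ was pulled after $t_0$, its index was at least $y$ just before its last pull. So (10) gives $g_a(N_a-1)/2\le|Z_a|+2+\beta\sqrt{N_a\log t}$.

In both cases, $g_a^2N_a\le C\big(H_a+\log(K(1+t))\big)$. The remaining arms have at most $t_0$ pulls in total. By (11) and (12),

$$\frac t2\le t-t_0\le\frac{C\big(\Gamma^2t+\log(K(1+t))\big)}{g^2}\le\frac{Ct}{C_2^2}.$$

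This is false for large $C_2$. Thus $\Lambda(t)\ge y$ for all $t\ge t_0$.

**Step 3: the regret.** For each arm pulled after $t_0$, apply (10) just before its last pull. Its true rewards sum to at least

$$(y-3\alpha)N_a-2-\beta\sqrt{N_a\log T}.$$

By the Cauchy–Schwarz inequality,

$$\mu^*T-\sum_{t\le T}r_{A_t}(t)\le CK\Gamma T+2K+\beta\sqrt{KT\log T}+t_0 .$$

The failure events add at most $C\sqrt\varepsilon\,T$ to the expectation. ∎

Corollary 1 follows from the two theorems. Its upper bound is trivial for $K>\varepsilon^{-1/2}$, and otherwise $\log(2K/\varepsilon)\le C\ell$.

### A.6 Proposition 1

Let arms 1 and 2 have laws $D(0.8)$ and $D(0.5)$. Report honestly until the first time $t^*\ge\varepsilon^{-3/2}$ at which arm 2 leads. Consider the event that, until then, arm 1 follows the script and arm 2 alternates between ones and low values, starting with a one.

On this event $U_2\ge0.49$, so the calculation in Lemma 2(2) gives $N_1(t)\le C\log t$. Hence $t^*\le2\varepsilon^{-3/2}$, and the event has probability at least $5^{-2\varepsilon^{-3/2}}$. At time $t^*$ we have $b_1\le U_2\le0.51$, so $N_1\ge\log t^*$. For small $\varepsilon$, the state is tame.

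Now make arm 1 dormant and arm 2 active, with honest planned reports. Apply Hoeffding's inequality and Lemma 2 with $z=\varepsilon^{-1/4}$. With conditional probability at least $1/2$, the following hold for all $t\ge t^*$:

- the fraction of ones among the true rewards collected from arm 2 is within $0.001$ of $1/2$;
- arm 1 has at most $C\log t$ pulls;
- at most $C(\varepsilon^{-1/4}+\log t)\le\varepsilon N_2(t)/2$ reports are contaminated.

These bounds maintain the hypotheses of Lemma 2. The adversary attacks only if the initial event occurs and it foresees that all three bounds will hold. Call this event $\mathcal S$.

On $\mathcal S$, the total true reward is at most $\sum_{t\le T}r_2(t)+C\log T$. Off $\mathcal S$, it equals the total reward of the honest game. The centered sum of row 2, and the sum of $r_{A_t}(t)-\mu_{A_t}$ in the honest game, each have expected absolute value at most $\sqrt T/2$. Therefore

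$$\bar R_T\ge\mathbb P(\mathcal S)(0.29T-C\log T)-\sqrt T .$$

This gives the claim for $T\ge\varepsilon^{-2}$. ∎

## Appendix B: The Roles of Foresight and Adaptivity

**Without foresight.** Suppose reports lie in $[0,1]$ and do not depend on future rewards. Then the true rewards of each arm are i.i.d. in the order of its pulls. By (10), $\limsup_t|f_a(t)-\mu_a|\le3\alpha$. Arms with gap above $6\alpha$ are thus played $o(T)$ times, and $\limsup\bar R_T/T\le6\alpha$ for every $K$. The same argument applies with foresight if rewards are indexed by pull count.

**Without adaptivity.** Suppose the learner pulls each arm in $\lceil\sqrt T\rceil$ fixed rounds, clips the reports to $[0,1]$, and commits to the best average. Against any admissible adversary, the chosen arm has gap at most $2\varepsilon+o(1)$ with probability $1-o(1)$. Over the remaining rounds, all $K$ row sums are within $o(T)$ of their means with probability $1-o(1)$. Hence $\limsup\bar R_T/T\le2\varepsilon$, even with foresight.
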